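# Stagnation and Foresight: A Sharp Law for Future Compression Progress

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner that has stopped making progress on an object must decide whether more computation is worth its cost. Herrmann and Schmidhuber (2026) state that, after $s$ Busy Beaver levels of stagnation, an $n$-bit string becomes further compressible with probability $2^{-s+O(\log n)}$. We determine this probability under the Length Prior to within a constant factor, for every observed history and on computable as well as Busy Beaver time scales. On the latter scale, allowing a constant tolerance in the observation, it is either zero or $2^{-s+F+O(\log t)}$ under both the Length and the Algorithmic Prior. Here $t$ is the observation cutoff, and the *foresight* $F$ is the information that the history holds about longer computations. The term $F$ cannot be omitted: a large breakthrough can be certain after $\Omega(n/\log n)$ levels of stagnation. We also show that for typical strings the advantage of the Algorithmic Prior is linear rather than quadratic, and that the Speed Prior does not suppress late breakthroughs.

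## 1 Introduction

A system that picks its own training material must keep deciding where to spend computation. If progress is measured by compression (Schmidhuber, 2010), this decision rests on a forecast. Given how the description length of an object has fallen so far, how likely is it to fall again?

Herrmann and Schmidhuber (2026), henceforth HS, made this question precise. They observe an $n$-bit string up to effort level $t$ on the Busy Beaver scale. Its last improvement, to $\hat k$ bits, came at level $\hat m$, so its *stagnation length* is $s=t-\hat m$. Their main result states that, under the Length and Algorithmic Priors, the probability of a further drop and the expected further gain both equal
$$2^{-s+O(\log n)}. \tag{1}$$
They also state that the Algorithmic Prior raises the probability by a factor of about $\hat k-t$ and the gain by about $(\hat k-t)^2/4$, while the Speed Prior makes both negligible.

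We sharpen, extend and correct this picture:

- **A constant-factor law.** We determine the drop probability and the expected gain under the Length Prior up to constant factors, for every history (Theorem 4.1). On the Busy Beaver scale this yields an explicit exponent whose error does not depend on $n$.
- **Ordinary runtimes.** The law also holds on every computable time scale. There, as long as a drop is possible, its probability decays more slowly than any computable rate.
- **The comparison of priors.** For typical strings the two ratios above are $\Theta(1)$ and $\Theta(\hat k-t)$. Every positive computable prior is essentially as optimistic as the Length Prior, or more so (Propositions 4.2–4.4).
- **The possible decay curves.** Formula (1) holds for simple histories but fails in general. Every simple curve between no decay and exponential decay occurs (Theorem 5.1).

We first place these results among earlier estimates.

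## 2 Existing Estimates of Late Progress

**Rarity of Deep Strings.** Strings whose short programs are all slow are *deep* (Bennett, 1988). It is well known that a slow program reveals halting information and is therefore improbable (Bauwens, 2010; Vereshchagin & Shen, 2017). We use this idea throughout. Gács (1983) and Andreev (2016) compare the tail of the universal distribution with the Busy Beaver function, and the estimate of $\sigma$ in Theorem 4.1(iv) is a conditional form of their comparison. Vovk (2026, Theorem 8) places the universal measure of objects with no good probabilistic model of complexity $\alpha$ between constant multiples of $2^{-\alpha}$ and $2^{-\alpha+K(\alpha)}$. None of these bounds conditions on an observed profile.

**Counting by Profile.** Every admissible curve $P$ is the profile of some string, up to an error $O(K(P)+\log n)$ (Vereshchagin & Vitányi, 2004). Theorems 19 and 20 of Vereshchagin and Shen (2017) estimate the number of such strings, and HS derive (1) by summing these estimates. That route has two limitations. The term $K(P)$ need not be logarithmic, and the hidden polynomial factors need not cancel when priors are compared. We instead count directly inside the set of strings that share the observed history.

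**Counting with Constant Precision.** Chaitin's (1975) counting theorem and its refinement by Miller and Yu (2011) count the compressible strings of a given length. Our Lemma 3.1 follows their pattern of converting between numbers of programs and universal weight. The added difficulty is that the compression must occur after a cutoff that the construction does not know.

## 3 Runtime Profiles and Histories

Fix a universal prefix machine $U$ that reads and prints at most one bit per step. As usual, every $x$ has a program of length at most $2|x|+O(1)$ running in polynomial time. Let $K$ be prefix complexity, and let $K^T(x)$ be the length of a shortest program printing $x$ within $T$ steps ($\infty$ if there is none). The function $K^T(x)$ is computable. We write $z^*$ for the pair $(z,K(z))$. Logarithms are binary.

The Length Prior is $L(x)=2^{-2|x|-2}$, and the Algorithmic Prior is $M(x)=\sum_{U(p)=x}2^{-|p|}$.

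**Clocks.** A *clock* $B$ assigns a runtime to each effort level. It is either a computable, nondecreasing, unbounded function, such as $B(i)=2^i$, or the Busy Beaver function. Here $\mathrm{BB}(i)$ is the longest runtime of a halting program of length at most $i$ (zero if there is none). Both kinds of clock have the following property:

> **(R)** $B(i)$ can be computed from $i$ and any $T\ge B(i)$.

The *runtime profile* of $x$ is $\lambda_x(i)=K^{B(i)}(x)$.

**Observations.** An *observation* is given by an $n$-bit string $x$ and a cutoff $t$ with $\hat k:=\lambda_x(t)<\infty$. Let $\hat m$ be the first level at which $\lambda_x$ equals $\hat k$, and put $s=t-\hat m$. The *history* is the record up to that drop:
$$h=\big(n,\ (B(i),\lambda_x(i))_{i\le\hat m}\big).$$
Let $H$ be the set of $n$-bit strings whose profile agrees with $\lambda_x$ up to level $\hat m$. It is computable from $h$. For a fixed integer *tolerance* $c\ge0$, we condition on
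$$E=\{y\in H:\lambda_y(t)\ge\hat k-c\}.$$
The case $c=0$ is exact conditioning on the profile up to $t$. A positive $c$ ignores a total change of $c$ bits during the stagnation. For comparison, HS disregard drops of logarithmic size.

The *future gain* of $y$ is $G(y)=\lambda_y(t)-K(y)$. Put $E^+=\{y\in E:G(y)\ge1\}$. For a prior $\mu$, we study
$$p_\mu=\mu(E^+)/\mu(E),\qquad \Delta_\mu=\mathbb E_\mu[G\mid E].$$
The symbols $\lesssim,\gtrsim,\asymp$ hide positive factors depending only on $U$, the clock and $c$. The letter $C$ denotes a large constant of the same kind.

### 3.1 Counting Strings with a Late Drop

Define
$$\sigma=\sum_{T>B(t)}2^{-K(T\mid h^*)},\qquad V=2^{\hat k-K(h)},\qquad W=V\sigma .$$
Thus $\sigma\le1$ is the universal probability, given the history, of a number larger than the runtime spent so far. The next lemma says that about $W$ strings of $E$ drop again, unless $E$ is smaller than that.

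**Lemma 3.1.** *Let $N_d$ be the number of $y\in E$ with $G(y)\ge d$. For every observation and every $d\ge1$,*
$$\min\Big\{|E|,\ \big\lfloor 2^{-d-K(d\mid h)}\,W/C\big\rfloor\Big\}\ \le\ N_d\ \le\ C\,d^2\,2^{-d}\,W .$$
*The constant in the upper bound does not depend on $c$.*

Appendix A.1 gives the proof.

## 4 Quantifying Future Progress

### 4.1 Length Prior

Put $\theta=\min\{1,V/|H|\}$. This normalizing factor depends on the history but not on the stagnation length. On the Busy Beaver clock, write $\beta_i=(i,\mathrm{BB}(i))$ and define the *foresight*
$$F=K(h\mid\beta_{\hat m})-K(h\mid\beta_t).$$
It measures how much easier the history is to describe once the halting information up to the cutoff is known.

**Theorem 4.1.** *For every observation, $p_L=0$ if $W<1/C$, and $p_L>0$ if $W\ge C$. Moreover:*

*(i) If $p_L>0$, then for every tolerance, including $c=0$,*
$$p_L\asymp\min\{1,W/|E|\},\qquad \Delta_L\asymp\log(1+W/|E|).$$

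*(ii) There is a constant $c_0$, depending only on $U$ and the clock, such that $p_L>0$ and $c\ge c_0$ imply*
$$p_L\asymp\theta\,\sigma .$$
*The lower bound also holds for $c<c_0$.*

*(iii) On a computable clock, $\theta\asymp1$ and $\sigma\gtrsim\sum_{j>s}M(j)$.*

*(iv) On the Busy Beaver clock, $2^{-K(\hat m)}\lesssim\theta\le1$ and*
$$2^{-s+F}\lesssim\sigma\lesssim2^{-s+F+K(s)} .$$

The proof is in Appendix A.2. By (i), $\Delta_L\asymp p_L$ whenever $W\lesssim|E|$.

### 4.2 Algorithmic Prior

Let $r$ be the number of observed drops, that is, of distinct finite profile values in $h$. Put $\gamma=\min\{K(r\mid n),K(t\mid n)\}$, so that $2^\gamma\lesssim r^2$.

**Proposition 4.2.** *For every clock, tolerance and observation:*

*(i) $p_L\lesssim p_M\lesssim2^\gamma p_L$.*

*(ii) If $W\ge C$ and $w=\log W$, then*
$$\frac{2^{-\gamma}\,w}{\log^2(4\hat k/w)}\;p_L\ \lesssim\ \Delta_M\ \lesssim\ 2^\gamma\,w\,p_L .$$

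In particular, the two drop probabilities agree up to a constant when the number of observed drops is bounded. On the Busy Beaver clock with $c\ge c_0$, they either both vanish or satisfy
$$p_L,\ p_M=2^{-s+F+O(\log(t+2))}. \tag{2}$$

The next result evaluates the two ratios of HS with both $s$ and $\hat k-t$ linear in $n$.

**Proposition 4.3.** *Use the Busy Beaver clock, any fixed tolerance, and $t=\lfloor n/3\rfloor$. All but an $o(1)$ fraction of the $n$-bit strings $x$ have $\hat m=O(\log n)$, $\hat k=n+O(\log n)$, and*
$$p_M/p_L\asymp1,\qquad \Delta_M/\Delta_L\asymp\hat k-t .$$

Both propositions are proved in Appendix A.3. For these strings the Algorithmic Prior expects larger breakthroughs, but only a constant factor more of them.

### 4.3 Speed Prior

HS use the Speed Prior (Schmidhuber, 2002) in the form $S(x)=\sum_{i\ge1}\sum_p2^{-i-|p|}$, where $p$ ranges over programs printing $x$ within $2^{i-|p|}$ steps. It is positive. It is also computable, since the terms with $i>I$ sum to at most $2^{-I}$.

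**Proposition 4.4.** *For every strictly positive computable prior $\mu$, every clock and every tolerance, there is a constant $C_\mu$ such that $W\ge C_\mu$ implies $p_\mu\ge p_L/C_\mu$.*

See Appendix A.4 for the proof. On the Busy Beaver clock this gives $p_S\ge2^{-s-O(\log(t+2))}$ whenever $W\ge C_S$. The calculation of HS instead carries a factor $\mathrm{BB}(\hat m)/\mathrm{BB}(t)$. The difference arises because a string that acquires a slow, short program keeps its fast programs, and with them its weight under $S$.

### 4.4 Discussion: When Is Recency Enough?

On a computable clock, a nonzero $p_L$ is $\gtrsim\sum_{j>s}M(j)$. This tail dominates, up to a constant, every computable sequence decreasing to zero, because $M$ dominates the successive differences of that sequence. Uniform exponential decay therefore depends on the Busy Beaver scale.

On that scale, (2) shows that recency suffices precisely when foresight is small.

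**Proposition 4.5.** *On the Busy Beaver clock:*

*(i) $-K(s)-O(1)\le F\le K(h\mid\beta_{\hat m})$.*

*(ii) The number of strings whose observation at $t$ has given values $\hat m,\hat k$ and foresight at least $\varphi$ is $\lesssim2^{\hat k-\hat m+K(\hat m)-\varphi}$.*

The proof ends Appendix A.2. If the list of observed profile values has complexity $O(\log n)$ and $t=O(n)$, then (i) turns (2) into (1).

## 5 Histories with Foresight

This section uses the Busy Beaver clock. Put $q=\lfloor\alpha n/\log n\rfloor$ for a sufficiently small constant $\alpha>0$.

**Theorem 5.1.** *For all large $n$:*

*(i) Let $c\ge c_0$, and let $f:\{0,\dots,q\}\to\mathbb N$ have $f(0)=0$ and increments in $\{0,1\}$. There is an $n$-bit string, with last drop at a level $\hat m$, whose observation at $t=\hat m+s$ satisfies*
$$p_L,\ p_M=2^{-f(s)+O(K(f)+\log n)}\qquad\text{for every }0\le s\le q .$$

*(ii) For every fixed tolerance, there is an observation of an $n$-bit string with $s=q$ and $\hat k-t\ge n/2$ such that $G(y)\ge q$ for every $y\in E$.*

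The proof is in Appendix A.5. In (ii), a gain of $\Omega(n/\log n)$ bits is certain under every positive prior.

**Log-Size vs. Complexity Profiles.** HS prove their propositions for the set $P_x$ of pairs $(i,j)$ such that $x$ lies in a finite set $A$ with $K(A)\le i$ and $\log|A|\le j$. They then transfer them to runtimes. Both our law and the counterexample hold in that setting too.

Write $P_x|_m$ for the part of $P_x$ with $i\le m$, and let $\Lambda_x(m)=\min\{i+j:(i,j)\in P_x|_m\}$. The known correspondence gives a $\delta=O(\log n)$ such that, for all $n$-bit $x$ and all $i$,
$$\Lambda_x(i)\le\lambda_x(i-\delta)+\delta,\qquad \lambda_x(i)\le\Lambda_x(i-\delta)+\delta \tag{3}$$
(Antunes et al., 2017; Vereshchagin & Shen, 2017; see Bédard, 2020, Theorem 2.7, for this form). Both functions are $\infty$ at negative levels.

**Proposition 5.2.** *Let $n$ be large, and let $\kappa$ be a sufficiently large constant multiple of $\lceil\log n\rceil$.*

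*(i) Suppose $|x|=n$, $\hat m<t\le\hat k\le2n$, $\Lambda_x(\hat m)=\Lambda_x(t)=\hat k$, and $\Lambda_x(\hat m-\kappa)>\hat k+2\delta$. Define $F$ using $h=(n,\beta_{\hat m},P_x|_{\hat m})$, and assume $\hat k-K(h,\beta_t)\ge3\kappa$. Condition on $|y|=n$, $P_y|_{\hat m}=P_x|_{\hat m}$ and $\Lambda_y(t)\ge\hat k-\kappa$. Under both $L$ and $M$, the probability that $K(y)<\hat k-2\kappa$ is*
$$2^{-(t-\hat m)+F+O(\log n)}.$$

*(ii) There are an $n$-bit $x$ and levels $m$ and $t=m+q$ such that $\Lambda_x$ varies by $O(\log n)$ on $[m,t]$, $\Lambda_x(t)-t\ge n/2$, and every $n$-bit $y$ with $P_y|_m=P_x|_m$ has $K(y)\le\Lambda_x(t)-q$.*

Appendix A.6 contains the proof. In (ii), $\Lambda_x$ is exactly constant on some subinterval of length $\Omega(n/\log^2n)$. Hence (1) fails under exact conditioning, whether or not drops of a single bit are counted.

## 6 Conclusion & Future Work

The chance of another breakthrough is governed by the tail of the universal distribution on runtimes, conditioned on the history. On the Busy Beaver scale, each level of stagnation roughly halves this chance and each bit of foresight doubles it. HS ask what kind of prior would make the whole history matter. Theorem 5.1 shows that it can already matter under the Length and Algorithmic Priors.

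Our constants depend on the machine, so the results do not conflict with the small-scale experiments of HS. We leave open whether the factor $2^\gamma$ in Proposition 4.2 is needed, and whether the stagnation in Theorem 5.1 can be made linear in $n$.

## A Mathematical Proofs

We use the following standard facts (Li & Vitányi, 2008).

- **Coding theorem.** $M(z)\asymp2^{-K(z)}$, and $M$ dominates each nonnegative, summable, lower semicomputable function up to a constant.
- **Chain rule.** $K(z,z')=K(z)+K(z'\mid z^*)+O(1)$.
- **Halting probability.** The first $i$ bits $\Omega_i$ of Chaitin's $\Omega$ compute $\beta_i$, and $K(\Omega_i)\ge i-O(1)$.

The first two facts give
$$\omega:=\sum_{T>B(t)}M(h,T)\asymp2^{-K(h)}\sigma=2^{-\hat k}W. \tag{4}$$

Say that a halting program $p$ *reveals* $z$ with advice $a$ if a fixed algorithm computes $z$ from $(p,a)$. Then
$$\sum_{(p,a)\text{ revealing }z}2^{-|p|-K(a\mid p)}\lesssim M(z), \tag{5}$$
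because the left side is a lower semicomputable semimeasure in $z$. In particular,
$$\#\{p:\ |p|\le k,\ p\text{ reveals }z\text{ with advice of complexity}\le b\}\lesssim2^{k+b-K(z)}. \tag{6}$$
By (R), a program running longer than $\mathrm{BB}(i)$ reveals $\beta_i$ with advice $i$.

**Lemma A.1.**

*(a) $T<\mathrm{BB}(K(T)+O(1))$ for every $T\in\mathbb N$.*

*(b) $K(\beta_i)=i+O(1)$ and $K(\beta_i,z)=i+K(z\mid\beta_i)+O(1)$.*

*(c) $K(\beta_{i+j}\mid\beta_i)\le j+K(j)+O(1)$ and $K(\Omega_i\mid\beta_i)=O(\log(i+2))$.*

*Proof.* Printing $0^{T+1}$ takes more than $T$ steps, which gives (a). It follows that $K(\mathrm{BB}(i))\ge i-O(1)$. The slowest halting program of length at most $i$ therefore has length $i-O(1)$, and it reveals $\beta_i$ with constant advice. So $K(\beta_i)=i+O(1)$, and $\beta_i$ determines $\beta_i^*$ with constant advice. The chain rule completes (b). For (c), apply (b) to $K(\beta_i,\beta_{i+j})\le i+j+K(j)+O(1)$ and to $K(\beta_i,\Omega_i)\le i+O(\log(i+2))$. ∎

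### A.1 Proof of Lemma 3.1: Counting Late Drops

**Upper bound.** For $y\in E^+$, let $p$ be a shortest program for $y$, let $T$ be its runtime, and put $e(y)=\hat k-K(y)$. Then $T>B(t)$ and $e(y)\ge G(y)\ge1$.

From $p$ and $e(y)$ we compute $y$, $T$ and $\hat k$. Using (R), we list the pairs $(B(i),\lambda_y(i))$ until the value $\hat k$ appears, which happens at $i=\hat m\le t$. So $p$ reveals $(h,T)$ with advice $e(y)$. Sum (5) over $T>B(t)$, and use (4) and $2^{-K(e)}\gtrsim e^{-2}$. This gives
$$\sum_{y\in E^+}2^{e(y)}/e(y)^2\lesssim W .$$
Since $2^e/e^2\gtrsim2^d/d^2$ for $e\ge d\ge1$, the upper bound follows. The tolerance played no role.

**Lower bound.** Fix a computable linear order on the strings of each length. For every syntactically valid record $h$ and every integer $a\ge0$, we run a process that selects strings from $H$. The set $H$ and the number $\hat k$ are computed from the record, whether or not its runtimes come from the clock.

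For $y\in H$, define the *exit time*
$$\tau(y)=\min\{T:K^T(y)<\hat k-c\},$$
with $\tau(y)=\infty$ if there is no such $T$.

The process enumerates the halting programs $p$ whose output has the form $(h,a,T)$. For each one, it first updates the largest value $T_{\max}$ of $T$ seen so far. It then adds $2^{-|p|}$ to a counter. For every positive multiple of $2^{a-\hat k}$ that the counter newly reaches or passes, it selects one previously unselected string of $H$, if any remains. It chooses a string maximizing the computable quantity $\min\{\tau(y),T_{\max}\}$, and among these the first in the fixed order.

Give weight $2^{a-\hat k}$ to each selected string. Over all processes, these weights are enumerable and total at most $1$. By the coding theorem, there is a constant $c_1$ such that every string selected by process $(h,a)$ has
$$K(y)\le\hat k-a+c_1 .$$

Now take the actual observation. A string $y\in H$ belongs to $E$ exactly when $\tau(y)>B(t)$. Once $T_{\max}>B(t)$, all members of $E$ therefore take priority over all nonmembers. From that moment on, the counter gains at least
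$$\sum_{T>B(t)}M(h,a,T)\gtrsim2^{-K(a\mid h)}\,\omega .$$
By (4), it passes at least $\lfloor2^{-a-K(a\mid h)}W/C\rfloor$ multiples during this period. So either all of $E$ is eventually selected, or at least that many of its members are.

Finally, set $a=d+c+c_1$. Then $K(a\mid h)\le K(d\mid h)+O(1)$, and each selected $y\in E$ has $G(y)\ge(\hat k-c)-(\hat k-a+c_1)=d$. ∎

### A.2 Length Prior

#### Proof of Theorem 4.1(i): Probability and Expected Gain

The prior $L$ is uniform on $E$, and $x\in E$. Lemma 3.1 gives
$$\min\{|E|,\lfloor W/C\rfloor\}\le N_1\le CW .$$
This proves the two threshold statements. If $N_1\ge1$, it also gives $N_1\asymp\min\{|E|,W\}$.

Put $\rho=W/|E|$. Then
$$\Delta_L=\sum_{d\ge1}\frac{N_d}{|E|}\le\sum_{d\ge1}\min\{1,Cd^22^{-d}\rho\}\lesssim\log(1+\rho).$$
If $\rho$ exceeds a large constant, Lemma 3.1 gives $N_d=|E|$ for $d=\lfloor\frac12\log\rho\rfloor$, so $\Delta_L\gtrsim\log(1+\rho)$. Otherwise $\Delta_L\ge p_L\gtrsim\rho$. ∎

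#### Proof of Theorem 4.1(ii): The Size of $E$

The lower bound follows from (i), $|E|\le|H|$ and $\sigma\le1$.

For the upper bound, describe a member of $H$ by $h$ and its index. For a constant $c_2$, every $y\in H$ then has
$$K(y)\le b:=K(h)+\lceil\log|H|\rceil+c_2 .$$
Let $T_0$ be the least time with $K^{T_0}(y)\le b$ for all $y\in H$. It is computable from $h^*$.

Suppose first that $V/|H|>2^{c_2+1}$. Then $b<\hat k=\lambda_x(t)$, so $T_0>B(t)$. Hence $\sigma\ge2^{-K(T_0\mid h^*)}\gtrsim1$. Since $\theta=1$, we get $p_L\le1\lesssim\theta\sigma$.

Now suppose $V/|H|\le2^{c_2+1}$. Apply the upper bound of Lemma 3.1 to the observation with cutoff $\hat m$, for which the conditioning set is $H$ and $W\le V$. Each $y\in H\setminus E$ has $K(y)\le\hat k-c-1$, so
$$|H\setminus E|\le C(c+1)^22^{-c-1}V\le C(c+1)^22^{c_2-c}|H| .$$
Neither $C$ nor $c_2$ depends on $c$. For $c$ at least a suitable $c_0$, we obtain $|E|\ge|H|/2$. Therefore $p_L\lesssim\sigma V/|H|\lesssim\theta\sigma$. ∎

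#### Proof of Theorem 4.1(iii) and (iv): The Two Kinds of Clock

Each $y\in H$ has a program $p$ of length $\hat k$ whose runtime is at most $B(\hat m)$ and exceeds $B(i)$ for every $i<\hat m$.

On a computable clock this runtime determines $\hat m$, so $p$ reveals $h$ without advice. By (6), $|H|\lesssim V$, and so $\theta\asymp1$. Given $h$, the computable map $j\mapsto B(\hat m+j)+1$ sends every $j>s$ above $B(t)$. By the coding theorem, $\omega\gtrsim M(h)\sum_{j>s}M(j)$. With (4), this proves (iii).

On the Busy Beaver clock, $p$ and the advice $\hat m$ yield $\beta_i$ for all $i<\hat m$. By Lemma A.1(c), constant further advice yields $\beta_{\hat m}$, and hence $h$. Thus
$$|H|\lesssim2^{K(\hat m)}V, \tag{7}$$
which bounds $\theta$.

The pair $(h,\beta_t)$ computes $(h,\mathrm{BB}(t)+1)$. Conversely, each $(h,T)$ with $T>\mathrm{BB}(t)$ computes $(h,\beta_t)$ with advice $s$. By (5),
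$$2^{-K(h,\beta_t)}\lesssim\omega\lesssim2^{-K(h,\beta_t)+K(s)}. \tag{8}$$
Since $h$ contains $\beta_{\hat m}$, the chain rule and Lemma A.1(b) give
$$K(\beta_t\mid h^*)=K(h,\beta_t)-K(h)+O(1)=s-F+O(1). \tag{9}$$
Equations (4), (8) and (9) prove (iv). ∎

#### Proof of Proposition 4.5: The Size of Foresight

Part (i) holds because $\beta_t$ and $s$ compute $\beta_{\hat m}$, and complexities are nonnegative. For (ii), (7) and Lemma A.1(b) show that a history with $F\ge\varphi$ has
$$|H|\lesssim2^{\hat k-\hat m+K(\hat m)-\varphi}\,2^{-K(h\mid\beta_t)} .$$
Sum over $h$ using Kraft's inequality. ∎

### A.3 Algorithmic Prior

#### Proof of Proposition 4.2: Probability and Expected Gain

In the upper bound of Appendix A.1, the advice only tells us where to stop listing the profile. The number $r$ also does this. So does $t$ with constant further advice, since $\hat k-\lambda_y(t)\in\{0,\dots,c\}$. The program determines $n$, so (5) gives
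$$M(E^+)\lesssim2^{\gamma}\,2^{-\hat k}\,W .$$
Every $y\in E$ has $M(y)\gtrsim2^{-\hat k}$, and every $y\in E\setminus E^+$ has $M(y)\asymp2^{-\hat k}$. Consequently,
$$p_L\lesssim p_M\lesssim\min\{1,2^\gamma W/|E|\},\qquad M(E)\lesssim2^{-\hat k}\big(|E|+2^\gamma W\big).$$
If $E^+$ is empty, both probabilities vanish. Otherwise Theorem 4.1(i) completes (i).

For (ii), Lemma 3.1 shows that $N_d\ge1$ forces $d\lesssim w$. Thus $\Delta_M\lesssim w\,p_M$, which gives the upper bound.

For the lower bound, let $j$ be least with $\hat k/2^j\le w/2$. As $w\le\hat k$, we have $1\le j\le\log(4\hat k/w)$. Put $d=\lfloor\hat k/2^j\rfloor$. Then $w/8\le d\le w/2$ and $2^{K(d\mid h)}\lesssim j^2$. Lemma 3.1 gives $N_d\ge\min\{|E|,\lfloor X\rfloor\}$ with $X=2^{-d}W/(Cj^2)$. There are three cases.

- If $X<1$, then $w\lesssim j^2$, and $\Delta_M\ge p_M\gtrsim p_L$ suffices.
- If $N_d=|E|$, then $\Delta_M\ge d$, which suffices.
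- Otherwise $N_d\ge X/2$. Each of these strings has $M(y)\gtrsim2^{d-\hat k}$, so
$$\Delta_M\gtrsim\frac d{j^2}\cdot\frac W{|E|+2^\gamma W}\gtrsim\frac{2^{-\gamma}w}{j^2}\,p_L .\qquad∎$$

#### Proof of Proposition 4.3: The Two Ratios

Every $n$-bit string has complexity at most $n+O(\log n)$. By (6), at most $2^{n-i+O(\log n)}$ of them drop after a given level $i\le n$. So all but an $O(1/n)$ fraction have $K(x)\ge n-\log n$ and no drop after a level $i_0=O(\log n)$.

Every finite profile value is at most polynomial in $n$. Indeed, it is bounded by the runtime, and by $2n+O(1)$ once the runtime allows printing. The strings just described therefore have only $2^{O(\log^2n)}$ histories, each with $K(h\mid\beta_t)=O(\log^2n)$. After discarding a further $1/n$ fraction of all strings, we also have $|E|\ge2^{n-O(\log^2n)}$.

By (4), (8) and Lemma A.1(b), $w=\hat k-t+O(\log^2n)$. Hence $C\le W\le|E|$ for large $n$, and $\Delta_L\asymp p_L$. Since $\gamma\le K(t\mid n)=O(1)$ and $w\asymp\hat k\asymp\hat k-t$, Proposition 4.2 gives both ratios. ∎

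### A.4 Speed Prior

#### Proof of Proposition 4.4: Computable Priors

Choose a computable rational function $\tilde\mu$ with $\mu/2\le\tilde\mu\le\mu$. Run the processes of Appendix A.1 with strings ordered by decreasing $\tilde\mu$, then lexicographically. For $a=c+c_1+1$, the counter passes at least $N=\min\{|E|,\lfloor W/C\rfloor\}$ multiples while $T_{\max}>B(t)$. Constants may now depend on $\mu$.

We claim that the first $N$ members of $E$ lie in $E^+$. Suppose one of them, $y$, does not. Then $K(y)\ge\hat k-c$, so $\tau(y)=\infty$ and this process never selects $y$. Thus $y$ is available, with maximal priority, at each of those $N$ selections. Each selected string must then lie in $E$ and precede $y$. There are at most $N-1$ such strings, a contradiction.

The first $N$ members carry at least a fraction $N/|E|$ of $\tilde\mu(E)$. So $p_\mu\ge N/(2|E|)$, which is $\gtrsim p_L$ when $W\ge C$. ∎

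### A.5 Histories with Foresight

We first write a message into a profile. The construction adapts the idea of Vereshchagin and Vitányi (2004) of taking the first strings that avoid all overly good descriptions. Treating all messages at once keeps the error logarithmic, although the curves are complex.

Let $g=4\Gamma\lceil\log n\rceil$ for a large integer constant $\Gamma$, so that in particular $g>4\delta$. Let $1\le J\le n/(200g)$, and put
$$\ell=(J+1)g\le n/100,\qquad k=n-2\ell .$$
For a message $u\in\{0,1\}^J$, set $u_0=u_{J+1}=0$ and $k_{u,j}=n-2gj+gu_j$. These values decrease with $j$, and $k_{u,J+1}=k$.

**Lemma A.2.** *For large $n$, one can compute from $(\beta_\ell,n,g,J)$ a list of at least $2^{J-1}$ messages $u$ and sets $A_u\subseteq\{0,1\}^n$ of size $2^{k-\ell-J}$ such that every $y\in A_u$ satisfies:*

*(a) $|\lambda_y(i)-k_{u,j}|\le g/4$ whenever $0\le j\le J$ and $gj+g/4\le i\le g(j+1)$;*

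*(b) $K(y)\le k+g/4$ and $\lambda_y(\ell)\ge k+7g/4$.*

By (a), the profile of $y$ up to level $\ell$ determines $u$.

*Proof.* All numerical parameters can be supplied in $O(\log n)$ bits, so the constants in such terms below do not depend on $\Gamma$.

We build nested sets $A_{u,j}$ of size $2^{k_{u,j}-gj-J}$, starting from $A_{u,0}=u\{0,1\}^{n-J}$. To form $A_{u,j+1}$, take the required number of lexicographically first $y\in A_{u,j}$ with
$$\lambda_y(g(j+1))\ge k_{u,j}-g/4. \tag{10}$$
If there are too few, $u$ *fails* at step $j$. The family $(A_{u,j})_u$ is computable from $\beta_{gj}$ and the parameters.

Describing $y\in A_{u,j}$ by $\beta_{gj}$, $u$ and its index gives $K(y)\le k_{u,j}+O(\log n)\le k_{u,j}+g/4$. For fixed $j$, the least time by which all the bounds $k_{u,j}+g/4$ are witnessed is computable from $\beta_{gj}$ and the parameters. By Lemma A.1(a), it is at most $\mathrm{BB}(gj+g/4)$. Hence
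$$\lambda_y(gj+g/4)\le k_{u,j}+g/4. \tag{11}$$

Suppose $u$ fails at step $j$. The required size is at most $|A_{u,j}|/2$, so at least half of $A_{u,j}$ has $K(y)<k_{u,j}-g/4$. For $j\ge1$, condition (10) from the previous step shows that the shortest programs of these strings run longer than $\mathrm{BB}(gj)$.

For each of the at most two values $k'$ of $k_{u,j}$, (6) bounds the number of such programs by $2^{k'-g/4-gj+O(\log n)}$. For $j=0$ this bound is trivial. The sets $A_{u,j}$ are disjoint for different $u$, so at most $2^{J-g/4+O(\log n)}$ messages fail at step $j$. For large $\Gamma$, at most half of the messages ever fail.

For the others, put $A_u=A_{u,J+1}$. Properties (a) and (b) follow from (10), (11), monotonicity of $\lambda_y$, and $k_{u,J}\ge k+2g$. ∎

#### Proof of Theorem 5.1(i): Prescribed Decay

Choose $\alpha$ so that $3q+1\le n/(200g)$ for large $n$. For later use, we allow $f$ to have any domain $\{0,\dots,q'\}$ with $q'\le3q$. Put
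$$\varepsilon=K(f)+\lceil\log n\rceil=o(n),\qquad Q=\{j\ge1:f(j)=f(j-1)\},\qquad J=|Q|+1 .$$
Let $\ell'=\ell+\Gamma'\varepsilon$ for a large integer constant $\Gamma'$. We write $\approx$ for equality up to $O(\varepsilon)$, with constants independent of $\Gamma'$.

**The message.** Let $v$ consist of the bits of $\Omega$ at the positions $\ell'+j$ with $j\in Q$. For $0\le j\le q'$,
$$K(v,\beta_{\ell'+j})\approx\ell'+J+f(j). \tag{12}$$
For the upper bound, $\Omega_{\ell'}$, $v$ and the $f(j)$ missing bits give $\Omega_{\ell'+j}$. For the lower bound, Lemma A.1(c) shows that $(v,\beta_{\ell'+j})$ and $f(q')-f(j)+O(\varepsilon)$ further bits give $\Omega_{\ell'+q'}$. This string has complexity at least $\ell'+q'-O(1)$, and $q'=|Q|+f(q')$.

Let $u$ be the message with index $v$ in the list of Lemma A.2. Given $\beta_\ell$ and the parameters, $u$ and $v$ determine each other.

**The string.** If $y\in A_u$ drops after level $\ell'$, its shortest program reveals $\beta_{\ell'}$, then the profile up to $\ell$, and then $v$, with $O(\log n)$ advice. By (6) and (12), there are at most $2^{k-\ell'-J+O(\varepsilon)}$ such strings. Fix $\Gamma'$ so that this is less than $|A_u|/2$. By counting, some $x\in A_u$ has no drop after $\ell'$ and satisfies
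$$K(x\mid\beta_{\ell'+q'})\ge\log|A_u|-1 .$$
By Lemma A.2(b), its last drop is at a level $\hat m\in(\ell,\ell']$. Let $h$ be its history up to that level.

**Its foresight.** The pair $(v,\beta_{\ell'+j})$ determines $A_u$, and is itself determined by $\beta_{\ell'+q'}$, in each case with $O(\varepsilon)$ advice. So $K(x\mid v,\beta_{\ell'+j})\approx\log|A_u|$. Since $(x,\beta_{\ell'})$ and the parameters determine $v$, (12) gives
$$K(x,\beta_{\ell'+j})\approx\ell'+J+f(j)+\log|A_u| .$$
Subtracting the case $j=0$, both here and in (12), yields
$$K(\beta_{\ell'+j}\mid x,\beta_{\ell'})\approx f(j)\approx K(\beta_{\ell'+j}\mid v,\beta_{\ell'}).$$

From now on constants may depend on $\Gamma'$. The pair $(x,\beta_{\ell'})$ computes $h$. By Lemma A.1(c), $h$ computes $(v,\beta_{\ell'})$ with $O(\varepsilon)$ advice. Also, $\beta_{\hat m+j}$ and $\beta_{\ell'+j}$ compute each other with $O(\varepsilon)$ advice. Passing from $h$ to $h^*$ costs $O(\log n)$, as $K(h)=O(n)$. Therefore
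$$K(\beta_{\hat m+j}\mid h^*)=f(j)+O(\varepsilon).$$
By (2) and (9), it only remains to show that $p_L>0$.

**A drop is possible.** For large $n$, we have $\hat k=K(x)\ge\log|A_u|-O(1)\ge0.96n$ and $t\le\ell'+q'\le0.011n$. After the first $O(\log n)$ levels, the clock exceeds the printing time. The profile values before that cost $O(\log^2n)$ bits. The remaining ones form a nonincreasing sequence of at most $0.011n$ integers bounded by $2n+O(1)$. They cost at most
$$\log\binom{3n}{\lceil0.011n\rceil}+O(\log n)\le0.11n$$
bits. Hence $K(h,\beta_t)\le n/4$. By (4) and (8), $W\ge2^{n/2}$, so $p_L>0$. ∎

#### Proof of Theorem 5.1(ii): A Certain Breakthrough

Apply the construction with $q'=3q$ and $f\equiv0$, so that $\varepsilon=O(\log n)$. Call the resulting string $x_0$, with history $h_0$, class $H_0$ and values $\hat m,\hat k$. By (12), $K(h_0)\ge\hat m+3q-O(\log n)$. By (7), $|H_0|\le2^b$ for an integer $b=\hat k-\hat m-3q+O(\log n)$.

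Put $t=\hat m+q$. Let $x$ be the first $n$-bit string whose observation at $t$ has these values $\hat m,\hat k$ and satisfies $|H|\le2^b$. It exists because $x_0$ qualifies. Both $x$ and its class $H$ are computable from $\beta_t$ and $O(\log n)$ bits. So every $y\in H$ has
$$K(y)\le t+b+O(\log n)=\hat k-2q+O(\log n).$$
For large $n$, this gives $G\ge q$ throughout $E$. The bounds on $\hat k$ and $t$ above give $\hat k-t\ge n/2$. ∎

### A.6 Log-Size vs. Complexity Profiles

We use the following consequence of (R) and Lemma A.1. If $i\le2n$ and $K(y)<\lambda_y(i-O(\log n))$, then a shortest program for $y$ reveals $\beta_i$, and hence $P_y|_i$, with $O(\log n)$ advice. When the level is negative, this holds because $K(\beta_i)=O(\log n)$. Also, (3) implies $K(y)\le\Lambda_y(i)+\delta$ for every $i$.

#### Proof of Proposition 5.2(i): The Law

Let $H$ be the set of $n$-bit strings sharing $P_x|_{\hat m}$, which is computable from $h$. Let $E$ be the conditioning set, and let $E^+$ consist of its members with $K(y)<\hat k-2\kappa$. In this proof, put
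$$V=2^{\hat k-K(h)},\qquad W=2^{\hat k-K(h,\beta_t)} .$$
As in (9), $W/V\asymp2^{-(t-\hat m)+F}\lesssim1$.

For $y\in E^+$, (3) gives $\lambda_y(t-\delta)\ge\hat k-\kappa-\delta>K(y)$. Its shortest program thus reveals $(h,\beta_t)$ with $O(\log n)$ advice, and (5) gives $M(E^+)\le n^{O(1)}2^{-\hat k}W$.

Conversely, $E$ is computable from $(h,\beta_t,\kappa)$. Its first $\min\{|E|,2^{-3\kappa}W\}$ members have complexity at most $\hat k-3\kappa+O(\log n)$, so they lie in $E^+$. All members of $E$ have $M(y)\ge n^{-O(1)}2^{-\hat k}$, and those outside $E^+$ have $M(y)\le n^{O(1)}2^{-\hat k}$. Both probabilities therefore equal $\min\{1,W/|E|\}$ up to polynomial factors.

For $y\in H$, the hypothesis on the last drop and (3) give $\lambda_y(\hat m-\kappa-\delta)>\hat k+\delta\ge K(y)$. Its shortest program reveals $h$ with $O(\log n)$ advice, so $|E|\le|H|\le n^{O(1)}V$. This proves the lower bound on the probabilities.

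For the upper bound, define $b$ and $T_0$ as in the proof of Theorem 4.1(ii). If $b<\hat k-\delta$, then $b<\lambda_x(t-\delta)$. So $t<\delta$ or $T_0>\mathrm{BB}(t-\delta)$. Either way $K(\beta_t\mid h^*)=O(\log n)$, and the bound is trivial.

Otherwise $|H|\gtrsim2^{-\delta}V$. Each $y\in H\setminus E$ satisfies
$$K(y)<\hat k-\kappa+\delta\le\hat k-\delta\le\lambda_y(\hat m-\delta).$$
By (6), $|H\setminus E|\le2^{-\kappa+O(\log n)}V$, with a constant independent of $\kappa$. For large $\kappa$ this gives $|E|\ge|H|/2\ge n^{-O(1)}V$, as required. ∎

#### Proof of Proposition 5.2(ii): The Counterexample

Take $x_0$ and its parameters from the proof of Theorem 5.1(ii). Put $m=\ell'+\delta$ and $t=m+q$. By (3), $\Lambda_{x_0}$ stays within $\delta$ of $\hat k$ on $[m,t]$.

Let $y$ be an $n$-bit string with $P_y|_m=P_{x_0}|_m$. By (3), Lemma A.2(b) and $g>4\delta$,
$$K(y)\le\hat k+\delta<k+g/2,\qquad \lambda_y(\ell-2\delta)\ge\lambda_{x_0}(\ell)-2\delta>k+g .$$
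So a shortest program for $y$ reveals $\beta_{\ell'}$ and $P_y|_\ell$ with $O(\log n)$ advice. For $1\le j\le J$, the value $\Lambda_y(gj+g/2)=\Lambda_{x_0}(gj+g/2)$ is within $g/4+\delta<g/2$ of $k_{u,j}$. The program therefore also reveals $u$ and $v$. By (6) and (12), there are at most $2^b$ such $y$, for an integer $b=\hat k-\ell'-3q+O(\log n)$.

Let $x$ be the first $n$-bit string such that $\Lambda_x$ stays within $\delta$ of $\hat k$ on $[m,t]$ and at most $2^b$ strings of length $n$ share $P_x|_m$. It exists because $x_0$ qualifies, and it is computable from $\beta_t$ and $O(\log n)$ bits. Every $n$-bit string sharing $P_x|_m$ then has complexity at most
$$t+b+O(\log n)=\hat k-2q+O(\log n)\le\Lambda_x(t)-q .$$
Finally, $\Lambda_x(t)-t\ge n/2$ because $\hat k\ge0.96n$ and $t\le0.011n$. ∎
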